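# Junction sets in convex and bilevel linear-quadratic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** This article studies the junction set of an optimal control, i.e. the set of times near which it is not real analytic. We first treat convex linear-quadratic problems with constant matrices, analytic inhomogeneities, and finitely many linear inequality constraints on state and control. Whenever such a problem has an optimal control in $L^2$, it has one whose junction set is countable, with Cantor–Bendixson rank bounded in terms of the dimensions. No constraint qualification, coercivity, or genericity is required. The result covers the lower level of the bilevel optimal control problem of Mehlitz and Wachsmuth, but it fails for the upper level. Every nonempty, compact, nowhere dense subset of the open time interval is the set of accumulation points of the junctions of the unique global minimizer of some instance. That instance has convex quadratic objectives and a strongly convex lower level, and it satisfies their constraint qualification for strong stationarity.

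**Keywords** Bilevel Optimal Control · Linear-Quadratic Control · Continuous Linear Programming · Chattering · Stationarity

**Mathematics Subject Classification** 49K15 · 49N10 · 49N60 · 90C33

## 1 Introduction

Optimality conditions of Pontryagin-type are usually evaluated arc by arc. One guesses which constraints are active on an interval, solves the resulting differential equation, and matches the pieces. Mehlitz and Wachsmuth [8] derived weak and strong stationarity conditions for a bilevel optimal control problem with a convex linear-quadratic lower level. Their conditions are imposed on the sets of times at which a constraint is inactive, biactive, or strongly active. A priori, these sets are merely measurable. Whether the conditions can be read arc by arc thus depends on whether solutions consist of arcs at all.

This question is already delicate for the lower level, whose control weight in [8] is only positive semidefinite. Finitely many arcs are known to suffice for regular linear-quadratic problems with control constraints [5], for separated continuous linear programs [9], and for complementarity systems under a P-matrix condition [12]. In general, junctions may accumulate. This happens without a control weight [7] and under state constraints of higher order [10, 14], and their order of appearance can be chaotic [16].

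For analytic control-affine systems with one input, Sussmann [13] showed that one can always use a control which is analytic on an open dense set. This leaves room for Cantor sets of positive measure, cf. [1]. Boarotto and Sigalotti [4] obtained countability and a finite order of accumulation for time-optimal controls of *generic* single-input systems. To our knowledge, it was not known whether general convex linear-quadratic problems, or the continuous linear programs going back to Bellman [3], admit solutions whose junction sets have measure zero.

We prove two complementary results.

- Consider a convex linear-quadratic problem with $n$ states, $r$ linear inequality constraints, constant matrices, and analytic inhomogeneities. If it has a solution with control in $L^2$, then it has one whose junction set is exhausted by removing isolated points $2(r+1)(3n+4)$ times (Theorem 4.1). Singular arcs, state constraints of any order, and irregular mixed constraints are all admitted.
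- In the bilevel problem of [8], the junctions of the unique global minimizer can accumulate on any prescribed nonempty, compact, nowhere dense subset of the open time interval (Theorem 5.1). This happens with convex quadratic objectives and under the constraint qualification of [8, Theorem 5.1].

The idea of gaining a new relation with each derived set appears in [4]. Controlled invariant subspaces come from geometric control theory [15], and the simulation of a discrete iteration by piecewise constant velocities is familiar from [2]. The main new steps are a rigidity estimate between two visits of such a subspace (Lemma 3.3) and a local construction of multipliers which needs no constraint qualification (Section 4).

Section 2 collects preliminaries. Section 3 analyzes the optimality system of a convex problem, and Section 4 derives the structure theorem. Section 5 applies it to the lower level and to the stationarity systems of [8], and then constructs the bilevel example.

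## 2 Notation and preliminary results

We write $a\cdot b$ for the Euclidean inner product and $M^\dagger$ for the pseudoinverse of a matrix. Vector inequalities are understood componentwise, and inequalities between measurable functions almost everywhere. Analytic always means real analytic.

For a closed set $Z$ in a metric space, $Z'$ denotes its set of accumulation points. We put $Z^{(0)}:=Z$ and $Z^{(k+1)}:=(Z^{(k)})'$. These operations are local and monotone, and they commute with finite unions. We say that $Z$ has *finite order* if $Z^{(k)}=\emptyset$ for some $k$. For subsets of an interval, $Z\setminus Z^{(k)}$ is always countable.

Let $f$ be measurable on an open interval $\Omega$. Its *junction set* $\mathcal J(f)$ consists of those $t\in\Omega$ which have no neighborhood on which $f$ agrees almost everywhere with an analytic function. It is closed in $\Omega$, and its derived sets are taken in $\Omega$.

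**Lemma 2.1**

1. *For every matrix $G$, there are finitely many matrices $L_j$ such that each nonempty polyhedron $\{w\mid Gw\le h\}$ contains one of the points $L_jh$.*
2. *Consider a sequence of convex quadratic programs with fixed Hessian and fixed constraint matrix, whose linear terms and right-hand sides converge. If each program is feasible and bounded below, then the limit program has a solution, and its value is a limit point of the optimal values.*

*Proof* A minimal face of the polyhedron has the form $\{w\mid G_\beta w=h_\beta\}$ for a set $\beta$ of rows [11, Section 8.5]. It contains $G_\beta^\dagger h_\beta$, which proves the first statement.

For the second one, each program has a solution by the Frank–Wolfe theorem [6], and hence a KKT pair. Along a subsequence, these pairs have the same complementarity pattern. They then solve linear inequality systems with a fixed matrix and convergent right-hand sides. By the first statement, along a further subsequence they can be replaced by convergent KKT pairs. The limit is a KKT pair of the limit program. □

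**Lemma 2.2** *Let $f,g$ be analytic on an open interval $\Omega$, and suppose that*
$$\dot x=Ax+Bu+f,\qquad Gx+Hu=g$$
*has a solution on $\Omega$ with $x(t)\in\mathbb R^n$ and $u\in L^2_{\rm loc}$. Then there are an analytic solution $(x_*,u_*)$ and constant matrices such that, on every subinterval, the solutions are exactly the pairs*
$$(x_*+N\xi,\ u_*+M\xi+Lw)\quad\text{with}\quad\dot\xi=\tilde A\xi+\tilde Bw.$$
*Here $\xi$ has at most $n$ components.*

*Proof* Put $\Pi:=\mathbf I-HH^\dagger$. If $\Pi G=0$, the algebraic equation is equivalent to $u=H^\dagger(g-Gx)+(\mathbf I-H^\dagger H)w$ for some $w$. We insert this and subtract an analytic particular solution.

Otherwise, $\Pi Gx=\Pi g$ forces $x=\gamma+N\xi$, where $\gamma:=(\Pi G)^\dagger\Pi g$ and the columns of $N$ form an orthonormal basis of $\ker\Pi G$. Multiplying the differential equation by $N^\top$ and by $\mathbf I-NN^\top$ gives a system of the same type with fewer states. Induction completes the proof. □

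A *trajectory* is a pair $(x,u)$ with $u\in L^2_{\rm loc}$ and $\dot x=Ax+Bu$. We use the following standard properties of the controllable subspace $\mathcal R:=\operatorname{im}[B\ AB\ \cdots\ A^{n-1}B]$.

- If the difference of two trajectories lies in $\mathcal R$ at one time, it does so at all times. Every element of $\mathcal R$ can be steered to zero on any interval by a continuous control.
- The integrals $\int e^{-At}B\varphi\,\mathrm dt$ lie in $\mathcal R$. For every open interval $U$, those with $\varphi\in C_c^\infty(U)$ fill $\mathcal R$.
- If $\dot p=-A^\top p$ and $B^\top p=0$ on an interval, then $p\perp\mathcal R$.

## 3 Extremals of convex linear-quadratic problems

### 3.1 Formulation of the optimality system

Fix an open interval $U$, constant matrices $A,B,C,D,E,F$, and analytic functions $c,\delta$ on $U$. The *slack* and the *output* of a trajectory are
$$s:=Cx+Du+\delta\in\mathbb R^r,\qquad z:=Ex+Fu. \tag{1}$$
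We study the optimality system associated with minimizing $\int\frac12|z|^2+c\cdot u\,\mathrm dt$ subject to $s\ge0$.

**Definition 3.1** An *extremal* consists of a trajectory with $s\ge0$, a right-continuous function $p$ of locally bounded variation, and a nonnegative $\mathbb R^r$-valued Radon measure $q$ such that
$$\mathrm dp=(E^\top z-A^\top p)\,\mathrm dt-C^\top\mathrm dq, \tag{2a}$$
$$(F^\top z+c-B^\top p)\,\mathrm dt=D^\top\mathrm dq, \tag{2b}$$
$$\mathrm d(p\cdot x)=(|z|^2+c\cdot u)\,\mathrm dt+\delta\cdot\mathrm dq. \tag{2c}$$

For every trajectory $(\hat x,\hat u)$ with continuous control, (2a), (2b), and the product rule give
$$\mathrm d(p\cdot\hat x)=(z\cdot\hat z+c\cdot\hat u)\,\mathrm dt-(C\hat x+D\hat u)\cdot\mathrm dq. \tag{3}$$
This formula does not use any sign condition. If $q$ has a continuous density, it holds for all trajectories. Thus (2c) expresses the complementarity condition $s\cdot\mathrm dq=0$ in a form which is meaningful for measurable $s$.

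We write $X=(x,p)$ and introduce the symmetric bilinear form
$$[X,\hat X]:=p\cdot\hat x+\hat p\cdot x.$$

We also need a finite-dimensional version of (2). For vectors $\theta=(X,c,\delta)$ and $w=(\theta,u,q)$, define $s,z$ by (1) and set
$$\mathcal Q:=\{w\mid s\ge0,\ q\ge0,\ F^\top z+c-B^\top p=D^\top q\},$$
$$\Xi(w):=(Ax+Bu,\ E^\top z-A^\top p-C^\top q),$$
$$\Lambda(\hat\theta,w):=\hat c\cdot u+\hat\delta\cdot q-[\hat X,\Xi(w)].$$
The calculation behind (3) yields
$$s\cdot\hat q+\hat s\cdot q=2z\cdot\hat z+\Lambda(\hat\theta,w)+\Lambda(\theta,\hat w)\qquad\forall w,\hat w\in\mathcal Q. \tag{4}$$

Now fix an extremal. A *marked point* is a pair $(t,X(t-))$ or $(t,X(t+))$. For marked points $(a,X_a)$ and $(b,X_b)$ with $a<b$, the *interval between them* is an interval $J$ with endpoints $a,b$. We include $a$ if and only if $X_a\ne X(a+)$, and $b$ if and only if $X_b\ne X(b-)$. Integration over $J$ then produces the boundary values $X_a$ and $X_b$.

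An *approach sequence* is a sequence of marked points $(t_k,X_k)$ whose times converge strictly monotonically to some $t_*\in U$. The vectors $X_k$ then converge to the corresponding one-sided limit $X_*$ of $X$. Moreover, the $q$-measure of the interval between two late terms tends to zero.

### 3.2 Invariant subspaces and rigidity

A *moving subspace* is a family $V(t)=\gamma(t)+V$, where $V\subseteq\mathbb R^{2n}$ is a linear subspace and $\gamma$ is analytic on $U$. The first lemma shows that accumulating visits of $V(\cdot)$ produce a tangential velocity which respects complementarity.

**Lemma 3.1** *Let an approach sequence satisfy $X_k\in V(t_k)$ for all $k$, and put $\theta_*:=(X_*,c(t_*),\delta(t_*))$. Then there is $w=(\theta_*,u,q)\in\mathcal Q$ with $\Xi(w)\in\dot\gamma(t_*)+V$ and $s\cdot q=0$.*

*Proof* The average of $(X,c,\delta,u,q)$ over a nondegenerate interval $J$ belongs to $\mathcal Q$, where the average of $q$ means $q(J)/|J|$. The projection $\Theta$ of $\mathcal Q$ onto the $\theta$-variables is a polyhedral cone and hence closed. Averaging over shrinking one-sided intervals shows $(X(t\pm),c(t),\delta(t))\in\Theta$ for all $t$.

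Let $J_k$ be the interval between the $k$-th and the $(k+1)$-st term. Let $w_k=(\theta_k,u_k,q_k)$ be the average over $J_k$, with output $z_k$. Then $\theta_k\to\theta_*$ and $\Xi(w_k)\in\upsilon_k+V$, where the average $\upsilon_k$ of $\dot\gamma$ tends to $\dot\gamma(t_*)$. Let $\hat\theta_k\in\Theta$ be the midpoint of $(X_j,c(t_j),\delta(t_j))$, $j=k,k+1$. It also tends to $\theta_*$.

Since $p\cdot x=\frac12[X,X]$, integration of (2c) gives
$$|J_k|\,[\hat X_k,\Xi(w_k)]=\int_{J_k}(|z|^2+c\cdot u)\,\mathrm dt+\int_{J_k}\delta\cdot\mathrm dq.$$
Jensen's inequality and the local Lipschitz continuity of $c$ and $\delta$ imply
$$|z_k|^2+\Lambda(\hat\theta_k,w_k)\le\text{const}\cdot\Big(\int_{J_k}|u|\,\mathrm dt+|q(J_k)|\Big)\to0. \tag{5}$$

The averages $w_k$ may be unbounded. We therefore consider the convex quadratic programs
$$|z|^2+\Lambda(\hat\theta_k,w)\to\min,\qquad w=(\theta_k,u,q)\in\mathcal Q,\quad\Xi(w)\in\upsilon_k+V.$$
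They are feasible. If $\hat w\in\mathcal Q$ lies above $\hat\theta_k$, then (4) bounds the $k$-th objective from below by $-|\hat z|^2-\Lambda(\theta_k,\hat w)$. By Lemma 2.1 and (5), the limit program has a feasible point with $|z|^2+\Lambda(\theta_*,w)\le0$. By (4), the left-hand side equals the nonnegative number $s\cdot q$. □

**Definition 3.2** A *mode* consists of a moving subspace $V(\cdot)$, disjoint sets $I,K\subseteq\{1,\dots,r\}$, and a feedback $(\tilde u,\tilde q)(t,X)$ defined for $t\in U$ and $X\in V(t)$. The feedback is the sum of an analytic function of $t$ and a linear function of $X-\gamma(t)$. With $\tilde w:=(X,c(t),\delta(t),\tilde u,\tilde q)$, we require that identically

- the equation in the definition of $\mathcal Q$ holds,
- $\Xi(\tilde w)\in\dot\gamma(t)+V$,
- $\tilde s_i=0$ for $i\notin I$, and $\tilde q_i=0$ for $i\notin K$.

The mode is *strict* at $(t,X)$ if $\tilde s_i>0$ for $i\in I$ and $\tilde q_i>0$ for $i\in K$ at that point.

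Through each point $(t,X)$ with $X\in V(t)$ there passes a unique solution of $\dot X=\Xi(\tilde w)$. We call it a *mode trajectory*. It is analytic on $U$, stays in $V(\cdot)$, and satisfies (2) with $\mathrm dq=\tilde q\,\mathrm dt$. Differences of mode trajectories solve a linear differential equation with constant coefficients in $V$.

**Lemma 3.2** *Suppose that $X$ takes its values in a linear subspace $V_0$. Let $S\subseteq U$ be compact with $S^{(\dim V_0+2)}\ne\emptyset$. Then there are a mode with $V(t)\subseteq V_0$ and an approach sequence with $t_k\in S$ and $X_k\in V(t_k)$, such that the mode is strict at $(t_*,X_*)$.*

*Proof* Let $\Gamma$ be the closure of $\{(t,X(t))\mid t\in S\}$. It is compact and consists of marked points, so it has at most two points for each time. By compactness and induction, the projection of $\Gamma^{(j)}$ contains $S^{(j)}$. For a moving subspace contained in $V_0$, put
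$$\Gamma_V:=\{(t,Y)\in\Gamma\mid Y\in V(t)\}.$$
Assuming that the assertion fails, we show $\Gamma_V^{(\dim V+2)}=\emptyset$ by induction on $\dim V$. For $V(t)\equiv V_0$, this is a contradiction.

Fix $V(\cdot)$. For $(t,\xi)\in U\times V$ and $\theta=(\gamma(t)+\xi,c(t),\delta(t))$, consider the conditions
$$w=(\theta,u,q)\in\mathcal Q,\qquad\Xi(w)\in\dot\gamma(t)+V,\qquad s\cdot q=0$$
on $(u,q)$. They describe a union of $2^r$ polyhedra. Each has a constant matrix, and its right-hand side is the sum of an analytic function of $t$ and a linear function of $\xi$. We write equations as pairs of inequalities.

Lemma 2.1 provides finitely many candidate feedbacks for each polyhedron. Inserting them into its inequalities gives finitely many scalar residuals of the form $\alpha(t)+\ell(\xi)$. Call $(t,\xi)$ *generic* if every residual which vanishes there vanishes on all of $U\times V$.

A point of $\Gamma_V'$ is the limit of an approach sequence in $\Gamma_V$. By Lemma 3.1, some candidate is feasible there. If the point were generic, each residual of this candidate would be positive at the point or identically zero. The candidate would then define a strict mode, contrary to our assumption.

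Hence every point of $\Gamma_V'$ is a zero of a nontrivial residual. If $\ell=0$, analyticity of $\alpha$ leaves only finitely many points of $\Gamma$. If $\ell\ne0$, the zero set is a moving subspace of dimension $\dim V-1$. Thus $\Gamma_V'$ is covered by a finite set and finitely many sets $\Gamma_{V_j}$ with $\dim V_j=\dim V-1$. This proves both the base case and the induction step. □

**Lemma 3.3** *Take a mode and an approach sequence as in Lemma 3.2. Let $J$ be the interval between the $k$-th and the $(k+2)$-nd term. For large $k$, the following statements hold.*

1. *The output $z$ agrees almost everywhere on $J$ with an analytic function.*
2. *Suppose that $E=0$, $F=0$, and no component of $s$ vanishes almost everywhere on $J$. Then $c=B^\top\tilde p$ for a solution of $\dot{\tilde p}=-A^\top\tilde p$. Moreover, $\int_J\hat s\cdot\mathrm dq=0$ for every trajectory $(\hat x,\hat u)$ with continuous control and $\hat x-x\in\mathcal R$.*

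*Proof* Let $(a,X_a)$ and $(b,X_b)$, $a<b$, be the two marked points. Let $\tilde X$ be the mode trajectory with $\tilde X(a)=X_a$. Put
$$Y:=X_b-\tilde X(b)\in V,\qquad\Delta:=\int_J|z-\tilde z|^2\,\mathrm dt,\qquad\mu:=\sum_{i\in I}q_i(J)+\sum_{i\in K}\int_Js_i\,\mathrm dt.$$
From (2c), (3), and $\tilde s\cdot\tilde q=0$ we obtain
$$\mathrm d\big((p-\tilde p)\cdot(x-\tilde x)\big)=|z-\tilde z|^2\,\mathrm dt+\tilde s\cdot\mathrm dq+\tilde q\cdot s\,\mathrm dt.$$
Strictness provides $\varepsilon>0$ such that, for all large $k$,
$$\Delta+\varepsilon\mu\le\tfrac12[Y,Y]. \tag{6}$$

Now let $\check Y\in V$ satisfy $|\check Y|\le1$. There is a difference $\check X$ of mode trajectories with $\check X(b)=\check Y$. The associated differences $\check z,\check s,\check q$ are bounded on $J$, uniformly in $k$ and $\check Y$. Since $\check s$ is supported in $I$ and $\check q$ in $K$, we have $\check s\cdot\tilde q=\check q\cdot\tilde s=0$. Hence (3) yields
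$$\mathrm d[X-\tilde X,\check X]=2(z-\tilde z)\cdot\check z\,\mathrm dt-\check s\cdot\mathrm dq-\check q\cdot s\,\mathrm dt.$$
Integration gives
$$|[Y,\check Y]|\le\text{const}\cdot\big(\mu+\sqrt{|J|\Delta}\big).$$

Diagonalizing the restriction of $[\cdot,\cdot]$ to $V$ shows that
$$|[Y,Y]|\le\text{const}\cdot\max\{[Y,\check Y]^2\mid\check Y\in V,\ |\check Y|\le1\}.$$
This holds even if the restriction is degenerate. Together with (6), we find
$$\Delta+\varepsilon\mu\le\text{const}\cdot(\mu^2+|J|\Delta).$$
Both $\mu$ and $|J|$ tend to zero as $k\to\infty$. Therefore $\Delta=\mu=0$ for large $k$, and the first statement follows.

In the situation of the second statement, $\mu=0$ forces $K=\emptyset$. All mode trajectories thus satisfy $\dot{\tilde p}=-A^\top\tilde p$ and $B^\top\tilde p=c$. In particular, the $p$-component of $Y$ is orthogonal to $\mathcal R$. By (2c) and (3),
$$\mathrm d\big((p-\tilde p)\cdot(\hat x-x)\big)=-\hat s\cdot\mathrm dq.$$
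Upon integration over $J$, both boundary terms vanish. □

## 4 Junction sets in convex optimal control

Without a constraint qualification, a minimizer need not belong to an extremal. We show that multipliers nevertheless exist near junctions of sufficiently high order.

On an open interval $\Omega$, consider the system
$$\dot x=Ax+Bu+f,\quad Gx+Hu=g,\quad s=Cx+Du+\delta\ge0,\quad z=Ex+Fu+e \tag{7}$$
with $n$ states and $r$ inequalities. The matrices are constant, and $f,g,\delta,e$ are analytic. Let $W_x,W_u$ be analytic matrix functions. A solution of (7) with $u\in L^2_{\rm loc}$ is called *minimal* if, on every compact interval $[a,b]\subseteq\Omega$, it minimizes $\int_a^b|z|^2\,\mathrm dt$ among the solutions with the same values of
$$x(a),\qquad x(b),\qquad\int_a^b(W_xx+W_uu)\,\mathrm dt.$$

**Proposition 4.1** *Every minimal solution satisfies $\mathcal J(z)^{((r+1)(3n+4))}=\emptyset$.*

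*Proof* **Step 1: Reductions.** Lemma 2.2 removes $f$ and the equality constraints without increasing $n$ or $r$. We remove $e$ by adding $\int e\cdot(Ex+Fu)\,\mathrm dt$ to the prescribed integrals. If $\dot M=-MA-W_x$, then $\int W_xx\,\mathrm dt$ equals $\int MBu\,\mathrm dt$ up to boundary terms. We may thus assume that we are in the setting of (1), with $W_x=0$.

We use induction on $r$ and put $S:=\mathcal J(z)^{(r(3n+4))}$. If some $s_i$ vanishes almost everywhere on an open interval, it can be treated as an equality constraint there. By the induction hypothesis, that interval does not meet $S$. Consequently,
$$\text{no component of $s$ vanishes a.e. in a neighborhood of a point of $S$.} \tag{8}$$
For $r=0$, this statement is vacuous. We assume $S^{(3n+4)}\ne\emptyset$ and derive a contradiction.

**Step 2: A locally strictly feasible trajectory.** Together with $p=0$ and $q=0$, the pair $(x,u)$ is an extremal for the data $E=0$, $F=0$, $c=0$. Apply Lemma 3.2 with $V_0=\mathbb R^n\times\{0\}$ to a suitable compact part of $S^{(2n+2)}$. We obtain a mode, and we regard its moving subspace $V(\cdot)$ as lying in $\mathbb R^n$.

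Choose five consecutive late times of the approach sequence, and order them as
$$a<a'<\tau<b'<b.$$
For each of these times $\sigma$, let $\tilde x_\sigma$ be the mode trajectory through $(\sigma,x(\sigma))$. If the times are late enough, its slacks with indices in $I$ are positive on $[a,b]$. Its other slacks vanish.

Define a trajectory by
$$h:=\begin{cases}0&\text{for }t\le a',\\ x-\tilde x_{a'}&\text{for }a'\le t\le b',\\ \tilde x_{b'}-\tilde x_{a'}&\text{for }t\ge b',\end{cases}$$
with the corresponding control $u_h$. It takes values in $V$ for $t\ge b'$. For $i\notin I$, the function $(Ch+Du_h)_i$ equals $s_i$ on $[a',b']$ and vanishes elsewhere.

A subscript $\varepsilon$ will denote convolution with a standard mollifier of radius $\varepsilon$. Fix a small $\varepsilon>0$ and then a small $\kappa>0$. The smooth trajectory $\hat x:=\tilde x_a+\kappa h_\varepsilon$ satisfies
$$\hat x(a)=x(a),\qquad\hat x(b)\in V(b),\qquad\hat s\ge0\text{ on }[a,b].$$
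By (8), all components of $\hat s(\tau)$ are positive. Hence they are bounded away from zero on an open interval $U\subseteq(a,b)$ containing $\tau$.

**Step 3: Multipliers on $U$.** Let $\mathcal T$ be the set of trajectories $(\bar x,\bar u)$ on $[a,b]$ with $\bar x(a)=x(a)$ and $\bar x(b)\in V(b)$. Among its members with $\bar s\ge0$, take the infimum of $\frac12\int_a^b|\bar z|^2\,\mathrm dt$ for prescribed values of $\bar x(b)$ and $\int_a^bW_u\bar u\,\mathrm dt$. This defines a nonnegative convex function of finitely many variables. By minimality, $(x,u)$ attains the infimum at its own parameter.

If this parameter lies in the relative interior of the domain, we take a subgradient there. Otherwise, we take a supporting linear functional which is not constant on the domain. In both cases, $(x,u)$ minimizes
$$\Phi(\bar x,\bar u):=\ell\cdot\bar x(b)+\int_a^b\tfrac{\lambda_0}2|\bar z|^2+c\cdot\bar u\,\mathrm dt$$
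over the members of $\mathcal T$ with $\bar s\ge0$. Here $\lambda_0\in\{0,1\}$, and $c$ is analytic on $\Omega$. If $\lambda_0=0$, then $\Phi$ is not constant on this set. In the rest of this step, we write $E,F,z$ for $\lambda_0E,\lambda_0F,\lambda_0z$.

For $\eta\in C_0(U;\mathbb R^r)$, extended by zero, let $\psi(\eta)$ be the infimum of $\Phi$ over the members of $\mathcal T$ with $\bar s+\eta\ge0$. The function $\psi$ is convex, nonincreasing, and finite at zero. Due to $\hat x$, it is bounded above near zero, so it has a subgradient there. Thus there is a finite nonnegative measure $q$ on $U$ such that
$$\Phi(\bar x,\bar u)\ge\Phi(x,u)-\int_U\eta\cdot\mathrm dq\qquad\text{whenever }(\bar x,\bar u)\in\mathcal T,\ \bar s+\eta\ge0. \tag{9}$$

We first construct $p$. Let $\varphi\in C_c^\infty(U)$ satisfy $\int e^{-At}B\varphi\,\mathrm dt=0$. The associated state $y$ with $y(a)=0$ has compact support in $U$. Apply (9) to $(x,u)+\kappa(y,\varphi)$ and $\eta=-\kappa(Cy+D\varphi)$, with $\kappa$ of either sign. This gives
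$$\int z\cdot(Ey+F\varphi)+c\cdot\varphi\,\mathrm dt=\int(Cy+D\varphi)\cdot\mathrm dq.$$
Let $p_0$ be any solution of (2a). Integration by parts shows that the measure
$$(F^\top z+c-B^\top p_0)\,\mathrm dt-D^\top\mathrm dq$$
annihilates all such $\varphi$. It therefore equals $B^\top e^{-A^\top t}\pi\,\mathrm dt$ for some $\pi\in\mathbb R^n$. Hence $p:=p_0+e^{-A^\top t}\pi$ satisfies (2a) and (2b).

To verify (2c), let $\chi\in C_c^\infty(U)$ satisfy $0\le\chi\le1$. Put
$$\bar u:=u+\chi(u_\varepsilon-u)+\varphi^\varepsilon.$$
We choose $\varphi^\varepsilon$ in a fixed finite-dimensional subspace of $C_c^\infty(U)$ such that $\int e^{-At}B(\bar u-u)\,\mathrm dt=0$ and $\varphi^\varepsilon\to0$ as $\varepsilon\to0$. Then $\bar x-x$ has compact support in $U$ and tends to zero uniformly. Furthermore, $\bar s=(1-\chi)s+\chi s_\varepsilon+\rho^\varepsilon$, where
$$\rho^\varepsilon:=C(\bar x-x)+\chi\big(C(x-x_\varepsilon)+\delta-\delta_\varepsilon\big)+D\varphi^\varepsilon\to0\quad\text{in }C_0(U;\mathbb R^r).$$
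Use $\eta=-\chi s_\varepsilon-\rho^\varepsilon$ in (9). Since $\Phi(\bar x,\bar u)\to\Phi(x,u)$ and $s_\varepsilon\ge0$, we find $\int\chi s_\varepsilon\cdot\mathrm dq\to0$. Now apply (3) to $(x_\varepsilon,u_\varepsilon)$, test with $\chi$, and let $\varepsilon\to0$. This yields (2c), so we have an extremal on $U$.

**Step 4: Contradiction.** Since $\tau\in S^{(2n+2)}$, Lemmata 3.2 and 3.3 apply to this extremal with $V_0=\mathbb R^{2n}$. They produce an interval $J\subseteq U$ whose interior contains a point of $S$.

If $\lambda_0=1$, the original output $z$ is analytic on $J$. This contradicts $S\subseteq\mathcal J(z)$.

If $\lambda_0=0$, then (8) allows us to use the second part of Lemma 3.3. With the trajectory $\hat x$ from Step 2, it gives $q(J)=0$. By analyticity, the identity $c=B^\top\tilde p$ extends to $[a,b]$. Hence, on $\mathcal T$, the functional $\Phi$ equals $\ell_1\cdot\bar x(b)$ up to a constant, where $\ell_1:=\ell+\tilde p(b)$. Since $\Phi$ is not constant, there is $\zeta\in V\cap\mathcal R$ with $\ell_1\cdot\zeta<0$. Here $V$ is the subspace from Step 2.

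Let $x^\circ$ be the trajectory of the mode from Step 2 with $x^\circ(b)=x(b)+\kappa\zeta$. For small $\kappa>0$, its slack is nonnegative on $[a,b]$. Moreover, $x^\circ-x\in\mathcal R$. We may therefore follow $x$, steer to $x^\circ$ by a continuous control on a compact subinterval of the interior of $J$, and then follow $x^\circ$.

The resulting member of $\mathcal T$ satisfies $\bar s+\eta\ge0$ for a continuous $\eta$ supported in $J$. Its objective value is smaller than $\Phi(x,u)$. Since $q(J)=0$, this contradicts (9). □

We can now treat the general problem
$$\begin{aligned}&g_0(x(0),x(T))+\int_0^T\tfrac12|Ex+Fu|^2+c_x\cdot x+c_u\cdot u\,\mathrm dt\to\min\\&\dot x=Ax+Bu+f,\qquad Cx+Du+\delta\ge0\end{aligned} \tag{10}$$
with $x\in W^{1,2}(0,T;\mathbb R^n)$, $u\in L^2$, and $r$ inequalities. The matrices are arbitrary but constant, and $c_x,c_u,f,\delta\in L^2$. The function $g_0$ with values in $\mathbb R\cup\{+\infty\}$ is arbitrary, so endpoint constraints are included.

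**Theorem 4.1** *If (10) attains a finite minimum, then it has an optimal solution $(x,u)$ with*
$$\mathcal J(u)^{(N)}\subseteq\mathcal J(c_x,c_u,f,\delta),\qquad N:=2(r+1)(3n+4).$$
*In particular, if $c_x,c_u,f,\delta$ are analytic on $(0,T)$, then $\mathcal J(u)^{(N)}=\emptyset$ and $\mathcal J(u)$ is countable.*

*Proof* Fix an optimal solution. Consider all feasible pairs with the same endpoints, the same output $z=Ex+Fu$, and the same value of $\int_0^Tc_x\cdot x+c_u\cdot u\,\mathrm dt$. They are optimal, and their controls form a nonempty, closed, convex subset of $L^2$. Let $(x,u)$ be the pair whose control has least norm.

Let $\Omega$ be a component of $(0,T)\setminus\mathcal J(c_x,c_u,f,\delta)$. By optimality, $(x,u)$ is minimal on $\Omega$ for the output $z$. Proposition 4.1 gives $\mathcal J(z)^{(N/2)}\cap\Omega=\emptyset$.

On each component of $\Omega\setminus\mathcal J(z)$, impose $Ex+Fu=z(t)$ as an equality constraint with analytic right-hand side. By its choice, $(x,u)$ is minimal there for the output $u$. A second application of Proposition 4.1 gives $\mathcal J(u)^{(N/2)}\cap\Omega\subseteq\mathcal J(z)$. Hence $\mathcal J(u)^{(N)}\cap\Omega=\emptyset$. □

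**Remark 4.1** The case $E=0$, $F=0$ covers continuous linear programs with constant matrices. The theorem cannot hold for every optimal solution, since the objective may vanish. Finite order cannot be improved to finiteness, by Fuller's example [7]. We do not claim that the number $N$ is sharp.

## 5 An application in bilevel optimal control

The model of [8, Section 5] reads
$$\begin{aligned}&F_0(x(T),y(T))+\int_0^TF_1(t,x,y,u,v)\,\mathrm dt\to\min\\&\dot x=C_xx+C_uu,\qquad x(0)=x_0,\qquad(y,v)\in\Psi(x,u),\end{aligned} \tag{11}$$
where $\Psi(x,u)$ is the solution set of
$$\begin{aligned}&\tfrac12y(T)\cdot R_0y(T)+\tfrac12\int_0^Ty\cdot(R_yy+2Px)+v\cdot R_vv\,\mathrm dt\to\min_{y,v}\\&\dot y=A_xx+B_yy+A_uu+B_vv,\qquad y(0)=y_0,\qquad D_uu+D_vv\le\delta.\end{aligned} \tag{12}$$
The states $x,y$ have $n$ and $m$ components, respectively. The controls and $\delta$ belong to $L^2$. The matrices $R_0,R_y,R_v$ are symmetric and positive semidefinite, and $D_v$ has full row rank $r$. We adopt the standing assumptions of [8] on $F_0,F_1$.

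By [8, Remark 5.1], a solution of (12) has an adjoint state $\vartheta$ and a multiplier $\lambda\ge0$ with
$$\dot\vartheta=-B_y^\top\vartheta+Px+R_yy,\qquad D_v^\top\lambda=B_v^\top\vartheta-R_vv. \tag{13}$$
The multiplier is complementary to the slack $s:=\delta-D_uu-D_vv$. The stationarity conditions of [8] are imposed on the *index sets*
$$I_i^{+0}:=\{s_i>0\},\qquad I_i^{00}:=\{s_i=\lambda_i=0\},\qquad I_i^{0+}:=\{\lambda_i>0\}.$$

### 5.1 The lower level and the stationarity systems

**Corollary 5.1**

1. *Let $(x,u)$ satisfy the upper level dynamics. If $\Psi(x,u)\ne\emptyset$, then it contains a pair $(y,v)$ with*
$$\mathcal J(v)^{(2(r+1)(3m+4))}\subseteq\mathcal J(u,\delta).$$
2. *At a feasible point of (11) for which $\mathcal J(u,v,\delta)$ has finite order, each index set is a union of open intervals up to a countable set.*
3. *Suppose in addition that $F_1$ is analytic and that the point is weakly (strongly) stationary. Then the multipliers $(\nu,\beta)$ in the weak (strong) stationarity system of [8, Lemma 5.2] can be chosen such that $\mathcal J(\nu,\beta)$ has finite order.*

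*Proof* The first statement is Theorem 4.1 applied to (12).

On a component of $(0,T)\setminus\mathcal J(u,v,\delta)$, the functions $x,y,\vartheta,s$ are analytic. So is $\lambda$, by (13) and the injectivity of $D_v^\top$. Each $s_i$ and each $\lambda_i$ thus vanishes identically or has isolated zeros there. This proves the second statement.

The stationarity system consists of linear differential equations with constant matrices for $n+2m$ adjoint states, boundary conditions, linear algebraic equations, and vanishing or sign conditions on the index sets. The adjoint states are continuous affine functions of $\beta$. Hence the admissible pairs $(\nu,\beta)$ form a closed convex subset of $L^2$, and we choose its element of least norm. On each of the above components, it is a minimal solution of a system (7) with output $(\nu,\beta)$ and at most $2r$ inequalities. Proposition 4.1 applies with a bound that is independent of the component. □

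### 5.2 The upper level

By Corollary 5.1, a follower who has an optimal response to data of finite order also has one of finite order. The leader, however, may be forced to leave this class.

**Theorem 5.1** *Let $Z\subseteq(0,1)$ be nonempty, compact, and nowhere dense. There is an instance of (11), with dimensions independent of $Z$, which has the following properties.*

1. *We have $T=1$, $\delta=0$, and $R_v=\mathbf I$. The functions $F_0,F_1$ are convex, quadratic, and independent of $t$. The constraint qualification of [8, Theorem 5.1] holds.*
2. *There is exactly one global minimizer. It is strongly stationary, its controls are bounded, and $\mathcal J(u)'=\mathcal J(v)'=Z$.*
3. *At this minimizer, $v_1$ takes only the values $0$ and $1$. Every neighborhood of a point of $Z$ contains an interval on which $v_1=0$ and one on which $v_1=1$.*

*If $Z$ has positive measure, then the biactive set $I_1^{00}$ is not a union of intervals, even up to a null set.*

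*Proof* We construct a system whose motions are excursions from rest. Each excursion computes a preferred time and is rewarded for occurring near it. The preferred times accumulate on $Z$.

**Step 1: Encoding of $Z$.** For $k=1,2,\dots$, take a finite $1/k$-net of $Z$. Within distance $1/k$ of each of its points, choose an open interval whose closure lies in $(0,1)\setminus Z$ and avoids the closures of all earlier intervals. This is possible because $Z$ is nowhere dense. We obtain disjoint intervals $G_1,G_2,\dots$ which form a locally finite family outside $Z$. Every neighborhood of a point of $Z$ contains one of them.

Let $\tau(\zeta):=1-|2\zeta-1|$ be the tent map, applied componentwise. Put $n_1:=1$. Given $n_i$, choose a nondegenerate closed rectangle $Q_i\subseteq[0,1]^2$ such that every $\zeta\in Q_i$ satisfies $\zeta_1^2>\zeta_2$ and
$$\Big\{t\ \Big|\ |t-\zeta_1|\le3(3n_i+5)\sqrt{\zeta_1^2-\zeta_2}\Big\}\subseteq G_i. \tag{14}$$
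A small rectangle just below the parabola $\zeta_2=\zeta_1^2$ will do. Then choose $n_{i+1}\ge n_i+2$ such that $\tau^{n_{i+1}-n_i}(Q_i)=[0,1]^2$.

By compactness, there is $(\omega_1,\omega_2)$ whose $n_i$-th iterate lies in $Q_i$ for every $i$. We write that iterate as $(m_i,m_i^2-\rho_i^2)$ with $\rho_i>0$.

Similarly, there is $\omega_3$ whose $j$-th iterate lies in $[1/2,1]$ for $j\in\{n_1,n_2,\dots\}$ and in $[0,1/2]$ otherwise. Since $n_{i+1}\ge n_i+2$, we have
$$\tau^j(\omega_3)\ge3/4\quad\Longleftrightarrow\quad j\in\{n_1,n_2,\dots\}. \tag{15}$$

**Step 2: A piecewise polyhedral system.** We use states $\phi\in\mathbb R^6$ and $\xi,\xi'\in\mathbb R^3$, together with a control $w=(w_0,w_1,w_2)$. Put $\varepsilon:=\sum_j\phi_j$. Let $e_1,\dots,e_6$ be the unit vectors, and put $e_0:=0$. In *phase* $(j,k)$, we require
$$\phi\in\mathbb R_+e_j+\mathbb R_+e_k,\qquad\dot\phi=e_k-e_j.$$
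The notation $\xi\rightsquigarrow a$ means $\dot\xi_l\in\operatorname{Sgn}(a_l-\xi_l)$ for all $l$, where $\operatorname{Sgn}(0)=[-1,1]$. The permitted phases are listed below. Unless stated otherwise, $w$, $\dot\xi$, and $\dot\xi'$ vanish.

| Phase | Further conditions |
|---|---|
| $(0,0)$, $(0,1)$, $(6,0)$ | $\xi=\xi'=0$ |
| $(1,2)$ | $\xi\rightsquigarrow\varepsilon\omega$ |
| $(2,3)$ | $\xi'\rightsquigarrow(\varepsilon-\lvert2\xi_l-\varepsilon\rvert)_{l=1,2,3}$ |
| $(3,4)$ | $\xi\rightsquigarrow\xi'$ |
| $(4,2)$ | $\xi'\rightsquigarrow0$ |
| $(2,5)$ | $4\xi_3\ge3\varepsilon$ and $w=(\varepsilon,\xi_1,\xi_2)$ |
| $(5,6)$ | $\xi\rightsquigarrow0$ |

A *motion* consists of absolutely continuous states, starting at zero and satisfying $\phi(1)=0$, and a control $w$, such that one of these phases holds at almost every time.

We determine all motions. Almost everywhere on $\{\phi=0\}$ we have $\dot\phi=0$, so the phase is $(0,0)$. Consider a component of $\{\phi\ne0\}$, which we call an *excursion*.

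Wherever two coordinates of $\phi$ are positive, only one phase $(j,k)$ is possible. Thus $\phi$ crosses from $\varepsilon e_j$ to $\varepsilon e_k$ in time $\varepsilon$, with $\varepsilon$ constant. Such crossings are locally finite within the excursion. Between them, $\phi$ stays on a coordinate ray, and its derivative is parallel to that ray almost everywhere. It can therefore spend positive time only on the first ray, moving outwards, or on the sixth, moving inwards. No crossing ends on the first ray, and none starts on the sixth.

Consequently, all crossings of an excursion have the same $\varepsilon>0$. The excursion runs through the phases
$$(0,1),\ (1,2),\ \big((2,3),(3,4),(4,2)\big)^j,\ (2,5),\ (5,6),\ (6,0)$$
for some finite $j$, and each phase lasts for time $\varepsilon$.

During a crossing, the target of $\rightsquigarrow$ is constant, and all register values lie in $[0,\varepsilon]$. The moving register has a unique piecewise affine evolution and reaches its target in time. Hence $\xi=\varepsilon\tau^j(\omega)$ in phase $(2,5)$. By (15), this requires $j=n_i$ for some $i$, which we call the *type* of the excursion.

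An excursion is thus determined by its type and by the interval $L$ occupied by phase $(2,5)$. Its length is $(3n_i+5)|L|$. Conversely, every disjoint family of such excursions in $(0,1)$ defines a motion, since the resulting states are Lipschitz continuous.

**Step 3: The unique best motion.** Define the reward
$$\mathcal W:=\int_0^1(2tw_1-t^2w_0-w_2)\,\mathrm dt.$$
An excursion of type $i$ contributes
$$\mathcal W_i(L):=|L|\int_L\pi_i\,\mathrm dt,\qquad\pi_i(t):=\rho_i^2-(t-m_i)^2.$$
For given length $\varepsilon$, this is largest exactly when $L$ is centered at $m_i$, with value $\rho_i^2\varepsilon^2-\varepsilon^4/12$. Hence $\mathcal W_i$ has the maximum $3\rho_i^4$. It is attained only by the centered interval $L_i$ of length $\sqrt6\rho_i$.

Suppose that a motion has at least two excursions of type $i$ with positive reward. Their intervals $L^k$ all meet the interval $\{\pi_i>0\}$, so $\pi_i$ is positive between them. Their convex hull $L$ therefore satisfies
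$$\mathcal W_i(L)\ge\Big(\sum_k|L^k|\Big)\Big(\sum_k\int_{L^k}\pi_i\,\mathrm dt\Big)>\sum_k\mathcal W_i(L^k).$$
Thus the total reward of type $i$ is at most $3\rho_i^4$, and equality requires an excursion with $L=L_i$. Since $\pi_i<0$ outside $L_i$, equality also excludes any further excursion of this type.

By (14), the excursion with $L=L_i$ lies in $G_i$. These excursions are disjoint. We conclude that exactly one motion has the reward
$$\mathcal W^*:=3\sum_i\rho_i^4<\infty.$$

**Step 4: Realization as a bilevel problem.** Let $u^0:=(\dot\phi,\dot\xi,\dot\xi',w)$. The upper level state $x$ consists of $\phi,\xi,\xi'$ and the first three iterated integrals of $w$, with $x_0=0$. Then $\mathcal W$ is a linear function of $x(1)$.

The phases require $(\phi,\xi,\xi',u^0)$ to lie in a finite union of polyhedra. This union is the zero set of a function built from affine functions by finitely many maxima and minima. Note that $\max(a,b)=a+(b-a)^+$ and $\min(a,b)=a-(a-b)^+$. Hence there are affine functions
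$$\ell_j=\ell_j(\phi,\xi,\xi',u^0,v_1,\dots,v_{j-1}),\qquad j=1,\dots,r+1,$$
such that, under the recursion $v_j=\ell_j^+$ for $j\le r$, membership in the union is equivalent to $\ell_{r+1}=0$. We may take $\ell_1=\dot\phi_1$. The number $r$ does not depend on $Z$.

The leader's control is $u=(u^0,u_1,\dots,u_r)$. The follower solves
$$\tfrac12\int_0^1|v|^2\,\mathrm dt\to\min,\qquad\dot y=v,\quad y(0)=0,\quad u_j-v_j\le0\quad(j=1,\dots,r).$$
The unique solution is $v_j=u_j^+$, with $\lambda=v$. We set
$$F_0:=|\phi(1)|^2+(\mathcal W-\mathcal W^*)^2,\qquad F_1:=\sum_{j=1}^r(u_j-\ell_j)^2+\ell_{r+1}^2.$$
The objective is nonnegative. By Step 3, it vanishes at exactly one feasible point.

The constraint qualification of [8, Theorem 5.1] has two parts. First, the matrix
$$\begin{pmatrix}\mathbf O&-R_v\\D_u&D_v\end{pmatrix}$$
must have full row rank. This holds since $R_v=\mathbf I$ and $D_u=(\mathbf O\ \ \mathbf I)$. Second, the linearized system [8, (40)] must attain every value of $\vartheta(1)+R_0y(1)$. Here $R_0=0$, and the linearized $\vartheta$ is constant with free initial value, so this holds as well. The minimizer is therefore strongly stationary.

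Its controls are bounded. They are constant outside the excursions and have finitely many affine pieces on each excursion. Moreover, $v_1$ is the indicator function of the phases $(0,1)$. Hence each $G_i$ contains finitely many junctions of $u$ and $v$, and at least one of each. The choice of the intervals $G_i$ yields the second and the third statement.

Finally, $I_1^{00}=\{\dot\phi_1=0\}$ contains almost all of $Z$. Suppose that $Z$ has positive measure and that $I_1^{00}$ agrees with an open set up to a null set. That open set would meet $Z$ and hence contain a phase $(0,1)$, which is impossible. □

**Remark 5.1** The construction also shows that convexity cannot be dropped from Theorem 4.1. Remove the follower, write $u_j=v_j-v_j'$ with controls $v_j,v_j'\ge0$, and add $\sum_jv_jv_j'$ to $F_1$. Restrict all controls to a sufficiently large box. The result is an indefinite linear-quadratic problem with box constraints whose unique optimal control has junctions at every point of $Z$. This problem has several inputs and its running cost is not affine in the control, so it does not decide the corresponding question for the single-input systems of [1, 13].

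## References

1. Agrachev, A.A.: Some open problems. In: Geometric Control Theory and Sub-Riemannian Geometry, pp. 1–13. Springer, Cham (2014)
2. Asarin, E., Maler, O., Pnueli, A.: Reachability analysis of dynamical systems having piecewise-constant derivatives. Theoret. Comput. Sci. **138**, 35–65 (1995)
3. Bellman, R.: Bottleneck problems and dynamic programming. Proc. Natl. Acad. Sci. USA **39**, 947–951 (1953)
4. Boarotto, F., Sigalotti, M.: Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities. Ann. Inst. H. Poincaré Anal. Non Linéaire **36**, 327–346 (2019)
5. Brunovský, P.: Regular synthesis for the linear-quadratic optimal control problem with linear control constraints. J. Differential Equations **38**, 344–360 (1980)
6. Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Res. Logist. Quart. **3**, 95–110 (1956)
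7. Fuller, A.T.: Study of an optimum non-linear control system. J. Electronics and Control **15**, 63–71 (1963)
8. Mehlitz, P., Wachsmuth, G.: Weak and strong stationarity in generalized bilevel programming and bilevel optimal control. Optimization **65**, 907–935 (2016). Numbering refers to the preprint, TU Bergakademie Freiberg
9. Pullan, M.C.: Forms of optimal solutions for separated continuous linear programs. SIAM J. Control Optim. **33**, 1952–1977 (1995)
10. Robbins, H.: Junction phenomena for optimal control with state-variable inequality constraints of third order. J. Optim. Theory Appl. **31**, 85–99 (1980)
11. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
12. Shen, J., Pang, J.-S.: Linear complementarity systems: Zeno states. SIAM J. Control Optim. **44**, 1040–1066 (2005)
13. Sussmann, H.J.: A weak regularity theorem for real analytic optimal control problems. Rev. Mat. Iberoamericana **2**, 307–317 (1986)
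14. Wang, Y., Hu, C., Li, Z., Lin, Y., Lin, S., He, S.: Chattering phenomena in time-optimal control for high-order chain-of-integrator systems with full state constraints. arXiv:2403.17675 (2024)
15. Wonham, W.M.: Linear Multivariable Control: A Geometric Approach, 3rd edn. Springer, New York (1985)
16. Zelikin, M.I., Lokutsievskiy, L.V., Hildebrand, R.: Typicalness of chaotic fractal behaviour of integral vortexes in Hamiltonian systems with discontinuous right hand side. arXiv:1506.02320 (2015)
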